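# Every semialgebraic Lipschitz map is realized by an absolute value equation over a product of second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical system of Chen, Yu, Han and Ma solves any solvable absolute value equation $Ax-|x|=b$ associated with second-order cones when $\|A^{-1}\|\le1$. We prove that every semialgebraic Lipschitz map is computed exactly by one such equation, over a finite product of three-dimensional cones. The argument of the map enters affinely in the right-hand side, and the value is an affine function of the argument and any solution. For any prescribed number larger than the Lipschitz constant, the data can be chosen so that one matrix inequality certifies this number as a Lipschitz bound. No smoothness is assumed. Consequently, the projection onto any nonempty closed convex semialgebraic set is read off from the solutions of a parametric second-order cone program, even if the set has no semidefinite representation. In general one can require neither $\|A^{-1}\|<1$ nor a certified bound equal to the Lipschitz constant. The proof gives no estimate of the number of cones.

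## 1 Introduction

Let $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}:\|x_2\|\le x_1\}$ be the *second-order cone* (SOC), and let $\mathcal K\subset\mathbb R^n$ be a finite product of such cones. The associated absolute value is $|x|=\sqrt{x\circ x}=2P_{\mathcal K}(x)-x$, where $\circ$ is the Jordan product and $P_{\mathcal K}$ is the projection onto $\mathcal K$. Our subject is the absolute value equation associated with SOC (SOCAVE)
$$Ax-|x|=b.\tag{1.1}$$
For $\mathcal K=\mathbb R^n_+$ this is the standard absolute value equation [13]. The conic version goes back to Hu, Huang and Zhang [12].

Chen, Yu, Han and Ma [3] rewrote (1.1) as a generalized complementarity problem and derived an inverse-free dynamical system from it. Their analysis assumes $\|A^{-1}\|\le1$, and they paid particular attention to the boundary case $\|A^{-1}\|=1$. We ask which problems such a system can solve if auxiliary unknowns are allowed. To make this precise, attach an input $u$ and an output $y$ to (1.1):
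$$Ax-|x|=Bu+b,\qquad y=Cx+Du+c.\tag{1.2}$$

**Definition 1.1.** Let $\Lambda>0$ and $\emptyset\ne X\subset\mathbb R^p$. The system (1.2) is a *$\Lambda$-realization* of $f:X\to\mathbb R^m$ if it has a solution with $y=f(u)$ for each $u\in X$, and
$$\|x\|^2+\|Cx+Du\|^2\le\|Ax-Bu\|^2+\Lambda^2\|u\|^2\quad\text{for all }x\in\mathbb R^n,\ u\in\mathbb R^p.\tag{1.3}$$

Taking $u=0$ in (1.3) gives $\|A^{-1}\|\le1$. Now apply (1.3) to the difference of two solutions. Since $|\cdot|$ is nonexpansive, we get $\|y-\tilde y\|\le\Lambda\|u-\tilde u\|$. Thus all solutions with the same input have the same output, and (1.3) certifies that $\operatorname{Lip}(f)\le\Lambda$.

Two lines of earlier work bear on our question. On the polyhedral side, continuous piecewise affine maps can be obtained from parametric quadratic programs [10]. Inequalities like (1.3) define Lipschitz bounded equilibrium networks [18]. Goujon [8] and Murari, Furuya and Schönlieb [14] recently proved that norm-constrained networks are dense in the nonexpansive maps on compact sets. These are approximation results, and polyhedral models can represent only piecewise affine maps exactly.

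On the conic side, exact representation has mainly been studied for convex sets, and there are strong obstructions. The cone of $3\times3$ positive semidefinite matrices has no SOC representation [6], and some convex semialgebraic sets have no semidefinite representation [19]. Scheiderer obtained SOC representations of closed convex semialgebraic sets in the plane [20], and in higher dimensions under Nash smoothness and curvature assumptions [21]. His work is the closest to ours in method.

This paper has two aims. The first is to show that $f$ has a $\Lambda$-realization exactly when the kernel $\Lambda^2\|u-\tilde u\|^2-\|f(u)-f(\tilde u)\|^2$ factors through a product of SOCs. The second, and the main one, is to construct such a factorization for **every semialgebraic Lipschitz map $f$ and every $\Lambda>\operatorname{Lip}(f)$**. The dimensions are arbitrary, the domain may be unbounded, and $f$ may have any singularities. Hence the obstructions for sets do not carry over to Lipschitz solution maps.

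Section 2 introduces the algebraic tools, and Section 3 proves the factorization theorem. Section 4 derives the realization theorem and its consequences for the dynamical system. The examples of Section 5 illustrate the result and show its sharpness. Section 6 concludes.

**Notation.** Vector norms are Euclidean and matrix norms are spectral, unless stated otherwise. A map is *semialgebraic* if its graph is a finite Boolean combination of sets given by real polynomial inequalities. A *Nash function* is analytic and semialgebraic. The letter $M$ denotes a suitable positive real constant, which may change from line to line, and $\varepsilon$ denotes an arbitrary positive real number.

## 2 Preliminaries

We begin with the link between absolute values and complementarity.

**Lemma 2.1** ([7], [3, Lemma 3.2]). *We have $s,t\in\mathcal K$ and $\langle s,t\rangle=0$ if and only if $s+t=|s-t|$.*

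**Definition 2.1.** A kernel $S:Z_1\times Z_2\to\mathbb R$ *factors through* $\mathcal K$ if $S(z,\tilde z)=\langle s(z),t(\tilde z)\rangle$ for some maps $s:Z_1\to\mathcal K$ and $t:Z_2\to\mathcal K$. These maps need not be continuous.

The basic example is
$$\|a-b\|^2=\tfrac12\big\langle(1+\|a\|^2,\,1-\|a\|^2,\,2a),\ (1+\|b\|^2,\,\|b\|^2-1,\,-2b)\big\rangle.\tag{2.1}$$
For scalars $a,b$ it uses $\mathcal K^3$. Factorizations can be added by taking products of cones. They can also be patched over a finite cover of $Z_1\times Z_2$ by product sets: refine the cover to a partition into product sets, and extend the maps by zero.

### 2.1 A field with infinitesimals

We use standard semialgebraic geometry [2]. Fix a sufficiently saturated and strongly homogeneous real closed field $R\supset\mathbb R$ [11, Chapter 10]. Semialgebraic sets and maps are defined over $\mathbb R$ and extended to $R$ by the same formulas.

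The *type* of $z\in R^d$ is the family of semialgebraic sets that contain it. It is determined by the signs of the real polynomials at $z$. Write $\mathbb R\langle z\rangle$ for the real closure of $\mathbb R(z)$ in $R$. Its elements are the values of semialgebraic functions at $z$. Given $z$, the type of $(z,y)$ is determined by the position of $y\in R$ relative to these elements. The choice of $R$ guarantees three things:

- Every ultrafilter of semialgebraic sets is a type.
- Tuples of the same type are conjugate under an automorphism of $R$ over $\mathbb R$.
- For each $z$, some positive element of $R$ lies below all positive elements of $\mathbb R\langle z\rangle$.

Write $a\lesssim b$ if $|a|\le M|b|$, and $a\asymp b$ if also $b\lesssim a$. Write $a\ll b$, or $a=o(b)$, if $|a|\le\varepsilon|b|$ for every $\varepsilon$, and $a\sim b$ if $a-b\ll b$. For vectors we use norms. An element is *bounded* if $a\lesssim1$ and *infinitesimal* if $a\ll1$. A bounded element differs infinitesimally from a unique real number $\operatorname{st}a$. A *Nash function of* a bounded tuple $a$ is an element $\Phi(a)$, where $\Phi$ is Nash near $\operatorname{st}a$.

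We need the following classical facts.

**(F1)** Nash germs at a point form a Noetherian local ring. Every such germ is a component of a Nash map $\Psi$ that satisfies a polynomial system $P(a,\Psi(a))=0$ with $\partial P/\partial\Psi$ invertible at that point (Artin–Mazur). See [2, Chapter 8].

**(F2)** Let $\mathbb R\subset L\subset R$ be a field whose value group $L^\times/\!\asymp$ is divisible, and let $H$ be its real closure. Then each element of $H$ is $\asymp$ to an element of $L$, and each bounded element of $H$ is a Nash function of bounded elements of $L$.

Indeed, $H$ is a henselian immediate algebraic extension of $L$ in residue characteristic zero, so it is the henselization of $L$ [5, Chapters 4 and 5]. By the implicit function theorem, the Nash functions of bounded elements of $L$ form a henselian local ring. This ring therefore contains the valuation ring of $H$.

**(F3)** (Thom's lemma [2, Section 2.5].) If the members of a finite family of univariate polynomials, closed under differentiation, have the same signs at two points, then they have these signs between the two points.

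### 2.2 Tensors

In $R\otimes_{\mathbb R}R$, write $a$ for $a\otimes1$ and $a'$ for $1\otimes a$, and put $\Delta a=a-a'$. A *difference* is a tensor $a-b'$. The differences form a real vector space containing all $a$ and all $b'$. We write $S\preceq T$ if $T-S$ is a finite sum of terms
$$ab'\delta^2,\qquad a,b\ge0,\quad\delta\text{ a difference}.$$

Such inequalities can be added, and multiplied by $ab'$ with $a,b\ge0$. Inequalities in $R$ remain valid in either factor. A positive semidefinite real quadratic form evaluated at differences is $\succeq0$. The relation $\preceq$ is preserved by exchanging the factors, and by applying an automorphism to either factor.

Given $E\succeq0$, a difference $\delta$ is *negligible for $E$* if $\delta^2\preceq\varepsilon E$ for every $\varepsilon$. These differences form a real vector space. A vector is negligible if its entries are.

The next two lemmas adapt Scheiderer's method of tensor evaluation [20].

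**Lemma 2.2.** *Let $S$ be a real polynomial and let $z,\tilde z\in R^d$ satisfy $S(z,\tilde z')\succeq0$. Then there are semialgebraic sets $Z_1\ni z$ and $Z_2\ni\tilde z$ such that $S$ factors through a product of copies of $\mathcal K^3$ on the real points of $Z_1\times Z_2$. In particular, $S\ge0$ on $Z_1\times Z_2$.*

*Proof.* Write $S(z,\tilde z')=\sum_i a_ib_i'(c_i-e_i')^2$ with $a_i,b_i\ge0$. After expansion this reads
$$\sum_jU_j(z,a,c)\otimes V_j(\tilde z,b,e)=0$$
for real polynomial vectors $U,V$. Write $U(z,a,c)=\sum_l\lambda_lv_l$, with real vectors $v_l$ and with $\lambda_l\in R$ linearly independent over $\mathbb R$. The identity says that $V(\tilde z,b,e)$ is orthogonal to $W=\operatorname{span}\{v_l\}$.

Let $Z_1$ consist of the points for which some $a\ge0$ and $c$ put $U$ in $W$. Let $Z_2$ consist of those for which some $b\ge0$ and $e$ put $V$ in $W^\perp$. These sets are semialgebraic and contain $z$ and $\tilde z$. Choosing witnesses at each real point gives $S=\sum_ia_ib_i(c_i-e_i)^2$ on $Z_1\times Z_2$. Now use (2.1). ∎

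Call a tensor *small* if it is a finite sum of products $ab'$ in which both factors are bounded and at least one is infinitesimal.

**Lemma 2.3.** *If the $\eta_{ij}$ are small and the $\delta_i$ are differences, then $\sum\eta_{ij}\delta_i\delta_j\preceq\varepsilon\sum\delta_i^2$. If each $\eta_{ij}$ is a real number plus a small tensor, the same holds with $M$ in place of $\varepsilon$.*

*Proof.* For real $\alpha>|a|$ and $\beta>|b|$,
$$2(\alpha\beta+ab')=(\alpha+a)(\beta+b')+(\alpha-a)(\beta-b').$$
If one factor is infinitesimal, $\alpha\beta$ can be made arbitrarily small. So for small $\eta$, both $\varepsilon\pm\eta$ are sums of products of nonnegative elements. The first assertion follows from
$$2\varepsilon(\delta_i^2+\delta_j^2)-4\eta\delta_i\delta_j=(\varepsilon-\eta)(\delta_i+\delta_j)^2+(\varepsilon+\eta)(\delta_i-\delta_j)^2.$$
For the second, also bound the real quadratic form by $M\sum\delta_i^2$. ∎

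## 3 The factorization theorem

We shall factor $Q(z-\tilde z)$ whenever the quadratic form $Q$ is uniformly positive on the secants of a semialgebraic set. In view of Lemma 2.2, it is enough to treat one pair of points of $R^d$ at a time. We first treat pairs of the same type and then reduce the general case to them. The letters in this section are unrelated to the data of (1.2).

### 3.1 Rules of calculation

**Lemma 3.1.** *Let $a$ be a bounded tuple and let $\Phi$ be Nash near $a_0=\operatorname{st}a$. Then $\Delta\Phi(a)-\langle\nabla\Phi(a_0),\Delta a\rangle$ is negligible for $\|\Delta a\|^2$.*

*Proof.* Take $P$ and $\Psi$ from (F1), and put $v=(a,\Psi(a))$ and $h=\Psi(a)-D\Psi(a_0)a$. Telescoping the monomials of $P$ gives
$$0=P(v)-P(v')=\big(DP(\operatorname{st}v)+\eta\big)\Delta v,$$
where $\eta$ has small entries. Multiply by the inverse of $\partial P/\partial\Psi$ at $\operatorname{st}v$. This expresses $\Delta h$ as a combination of $\Delta a$ and $\Delta h$ with small coefficients. By Lemma 2.3, $\|\Delta h\|^2\preceq\varepsilon(\|\Delta a\|^2+\|\Delta h\|^2)$, which proves the claim. ∎

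**Lemma 3.2.** *Let $b>0$.*

*(a) If $\phi$ is bounded, then $bb'(\Delta\phi)^2\preceq M\big((\Delta b)^2+(\Delta(b\phi))^2\big)$.*

*(b) If $\phi$ is infinitesimal, then $(\Delta(b\phi))^2\preceq\varepsilon(\Delta b)^2+2bb'(\Delta\phi)^2$.*

*(c) If $\psi$ is a Nash function of a bounded tuple $\phi$, then $\Delta(b\psi)$ is a real linear combination of $\Delta b$ and the $\Delta(b\phi_i)$, plus a difference that is negligible for $(\Delta b)^2+\|\Delta(b\phi)\|^2$.*

*Proof.* For $r>0$ and a unit vector $\omega\in R^2$,
$$\|\Delta(r\omega)\|^2=(\Delta r)^2+rr'\|\Delta\omega\|^2.\tag{3.1}$$

(a) After subtracting $\operatorname{st}\phi$, we may assume that $\phi$ is infinitesimal. Take $r\omega=(b,b\phi)$. Then $r\ge b$, and $\phi$ is a Nash function of $\omega_2$. Lemma 3.1 gives $(\Delta\phi)^2\preceq M(\Delta\omega_2)^2$, and (3.1) applies.

(b) Take $r=b$ and $\omega=(\sqrt{1-\phi^2},\phi)$. Lemma 3.1 gives $\|\Delta\omega\|^2\preceq2(\Delta\phi)^2$, so (3.1) proves the claim for $\varepsilon=1$. Apply this to $\phi/\sqrt\varepsilon$.

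(c) We may assume that $\phi$ is infinitesimal and, after subtracting the affine Taylor part, that $\psi=\Phi(\phi)$ with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Apply (b), then Lemma 3.1 multiplied by $bb'$, then (a). ∎

### 3.2 The choice of a coordinate

Let $x\in R^k$, $k\ge1$, be algebraically independent over $\mathbb R$, and put $H=\mathbb R\langle x\rangle$. A semialgebraic set that contains $x$ contains it in its interior. Thus each $g\in H$ is the value of a Nash function on an open semialgebraic set containing $x$, and $\nabla g\in H^k$ is well defined. Single out one coordinate, write $x=(\hat x,y)$, and put $F=\mathbb R\langle\hat x\rangle$.

**Lemma 3.3.** *One of the following alternatives holds.*

*(I) For some $\xi\in F$, the element $\tau=|y-\xi|$ is not $\asymp$ to any element of $F$. For any such $\xi$, call $a\tau^r$ with $a\in F$ and $r\in\mathbb Q$ a monomial. Then every element of $H$ is $\asymp$ to a monomial, and every bounded element of $H$ is a Nash function of bounded monomials.*

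*(II) For every $\xi\in F$ there is $\xi_1\in F$ with $y-\xi_1\ll y-\xi$. Then every nonzero $g\in H$ has the form*
$$g=c_0\Phi(w,a),\qquad w=(y-\xi)/c,\tag{3.2}$$
*where $c_0,c,\xi\in F$, $c_0\asymp g$, both $w$ and the tuple $a\in F^l$ are infinitesimal, and $\Phi$ is Nash near $0$.*

*Proof.* If $y-\xi\asymp c\in F$, then adding $\operatorname{st}((y-\xi)/c)\,c$ to $\xi$ gives an element $\xi_1$ as in (II). So the alternatives are exhaustive.

In case (I), let $L=F(\tau^r:r\in\mathbb Q)$. Nonzero monomials with different exponents have different orders of magnitude. A sum of them is therefore its largest term times one plus a sum of infinitesimal monomials. Hence $L$ has a divisible value group, and its bounded elements are Nash functions of bounded monomials. Apply (F2).

In case (II), let $L=F(y)$. We have $y-\xi=c(1+w)$, where $c=\xi_1-\xi$ and $w=(y-\xi_1)/c$ is infinitesimal. Every polynomial over $F$ is a constant times a product of factors $y-\xi$ and $(y-\xi)^2+e^2$. Divide the former by $c$ and the latter by $\max(c^2,e^2)$. It follows that each nonzero element of $L$ is an element of $F$ times a Nash function, with nonzero standard part, of bounded elements of $F$ and finitely many infinitesimals $w_i=(y-\xi_i)/c_i$. If $|c_1|$ is the smallest of the $|c_i|$, then each $w_i$ is an affine function of $w_1$ with bounded coefficients in $F$. Apply (F2) again. ∎

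For a nonconstant real polynomial $P$, define
$$\rho_P=\min\big\{|P(x)/\partial^\nu P(x)|^{1/|\nu|}:\ |\nu|\ge1,\ \partial^\nu P\ne0\big\}>0.$$

**Lemma 3.4.** *(a) If $h\in R^k$ and $h\ll\rho_P$, then $P(x+h)\sim P(x)$. For every $\xi\in F$ there is $P$ with $\rho_P\lesssim y-\xi$.*

*(b) Given finitely many $g\in H$, there is $P$ such that $\rho_P\nabla g\lesssim g$ for all of them.*

*(c) The coordinate $y$ can be chosen so that, for every $P$, some $\theta\in F$ with bounded gradient satisfies $y-\theta\lesssim\rho_P$.*

*Proof.* (a) The first assertion is Taylor's formula. For the second, take a nonzero $P$ that vanishes at $(\hat x,\xi)$.

(b) Let $g\ne0$. In case (I), $g$ is a monomial of the same order times a Nash function of bounded monomials. In case (II), it has the form (3.2). In both cases differentiation gives $(y-\xi)\partial_yg\lesssim g$. Apply (a) for each coordinate and each $g$, and take the smallest of the resulting $\rho_P$.

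(c) Put $\rho=\rho_P$. As a polynomial in $v$, $P(x+\rho v)/P(x)$ has bounded coefficients and a nonconstant standard part. By differentiating it, we find a derivative $P_1$ of $P$ and $\lambda\in H$ such that $\lambda P_1(x+\rho v)$ has bounded coefficients and its standard part $\ell(v)$ is affine and nonconstant.

Choose $y=x_i$ with $\partial_i\ell\ne0$. By the intermediate value theorem, $P_1(\hat x,\theta)=0$ for some $\theta$ with $y-\theta\lesssim\rho$. At this point $\lambda\rho\nabla P_1$ has standard part $\nabla\ell$. Hence $\theta$ is a simple root, it lies in $F$, and $\partial_j\theta=-\partial_jP_1/\partial_iP_1$ is bounded for $j\ne i$.

So each $P$ admits some coordinate. If each coordinate failed for some polynomial, then the one among these $k$ polynomials with the smallest $\rho_P$ would admit none. Thus one coordinate works for all $P$. ∎

**Remark 3.1.** Lemma 3.3 is a valuation-theoretic form of the preparation theorem; compare [15]. Lemma 3.4(c) plays the role of the permutation of coordinates in Lipschitz cell decompositions [16].

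### 3.3 Two points of the same type

The next theorem removes the smoothness assumption from Lemma 3.1.

**Theorem 3.1.** *Let $x\in R^k$ be algebraically independent over $\mathbb R$, and let $g\in\mathbb R\langle x\rangle$ have bounded gradient. Then $\Delta g-\langle\operatorname{st}\nabla g,\Delta x\rangle$ is negligible for $E=\|\Delta x\|^2$.*

*Proof.* Let $V$ be the real vector space of those $g\in H$ for which $\Delta g-\langle v,\Delta x\rangle$ is negligible for some $v\in\mathbb R^k$. For such $g$, Lemma 2.2 shows that $g-\langle v,x\rangle$ is $\varepsilon$-Lipschitz on an open semialgebraic set containing $x$. Hence $v=\operatorname{st}\nabla g$. It suffices to show that every $g$ with bounded gradient lies in $V$.

We use induction on $k$, the case $k=0$ being trivial. Choose $y$ as in Lemma 3.4(c). Let $F_0$ be the set of elements of $F$ with bounded gradient. By induction, $F_0\subset V$. We follow the two alternatives of Lemma 3.3.

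**Case (I).** Here $y-\xi\lesssim y-\theta$ for every $\theta\in F$. By Lemma 3.4(a) and (c), we may therefore take $\xi\in F_0$, and $\tau=|y-\xi|$ satisfies $\tau\lesssim\rho_P$ for all $P$. Thus $\tau\in V$ and, by Lemma 3.4(b),
$$\tau\nabla e\lesssim e\quad\text{for all }e\in H.\tag{3.3}$$
We claim that
$$\tau\tau'(\Delta\phi)^2\preceq ME\quad\text{for each bounded }\phi\in H.\tag{3.4}$$
By Lemma 3.1, this property passes to Nash functions. So it suffices to treat a bounded monomial $a\tau^r$ with $a>0$.

First suppose that $k=1$ and $\tau$ is unbounded. Then $F=\mathbb R$, and it suffices to treat $\phi=1/\eta$ with $\eta=\tau^{1/N}\ge1$ and $N\ge2$. For any $\eta>0$,
$$(\Delta(\eta^N))^2=\Big(\sum_{i=0}^{N-1}\eta^i\eta'^{\,N-1-i}\Big)^2(\Delta\eta)^2\succeq\eta^N\eta'^{\,N-2}(\Delta\eta)^2.\tag{3.5}$$
Hence $\tau\tau'(\Delta\phi)^2=(\eta\eta')^{N-2}(\Delta\eta)^2\preceq(\Delta\tau)^2$, as required.

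In all other situations there is a positive $b\in F_0$ with $\tau\lesssim b$ and $b\nabla a\lesssim a$. If $k=1$, take $b=1$. If $k\ge2$, apply Lemma 3.4(b) and (c) to $\hat x$, and take $b=|x_j-\theta|$ for the resulting coordinate $x_j$ and element $\theta$. Since $\partial_jb=\pm1$, (3.3) gives $\tau\lesssim b$.

Let $\gamma$ be a bounded product of rational powers of $a$ and $b$. Then $b\gamma\in F_0\subset V$. Lemma 3.2(a) gives
$$bb'(\Delta\gamma)^2\preceq ME,\qquad bb'(\Delta(\tau/b))^2\preceq ME.\tag{3.6}$$
This settles the case $r=0$.

For $r\ne0$, choose a denominator $N\ge2$ of $r$ and put $\eta=(\tau/b)^{1/N}$, which is bounded. Then $a\tau^r$ is a positive integer power of a bounded element $\phi$ of one of the forms $\gamma\eta$, $\gamma/\eta$ or $\eta/\gamma$, with $\gamma$ as above. In these three cases, respectively,
$$\Delta\phi=\gamma\Delta\eta+\eta'\Delta\gamma,\qquad \eta'\Delta\phi=\Delta\gamma-\phi\Delta\eta,\qquad \gamma'\Delta\phi=\Delta\eta-\phi\Delta\gamma.$$
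We have $\eta\lesssim1$ in the first case and $\eta\lesssim\gamma$ in the third. So in every case Lemma 2.3 yields
$$\eta'^{\,2}(\Delta\phi)^2\preceq M\big((\Delta\gamma)^2+(\Delta\eta)^2\big).$$
Multiply by $bb'\eta^N\eta'^{\,N-2}$, and use (3.5) and (3.6):
$$\tau\tau'(\Delta\phi)^2\preceq Mbb'\big((\Delta\gamma)^2+(\Delta(\eta^N))^2\big)\preceq ME.$$
This proves (3.4).

An infinitesimal $\phi\in H$ equals $\pm\psi^2$ with $\psi$ infinitesimal. Lemma 3.1 and (3.4) for $\psi$ give $\tau\tau'(\Delta\phi)^2\preceq\varepsilon E$. By Lemma 3.2(b), $\Delta(\tau\phi)$ is negligible. Consequently $\tau\phi\in V$ for every bounded $\phi\in H$.

Finally, $g(\hat x,\cdot)$ has derivative bounded by a real constant on an interval $J\ni y$ with endpoints in $F\cup\{\pm\infty\}$. Let $g_0\in F$ be its value, or its limit, at the point of $\overline J$ nearest to $\xi$. By the mean value theorem, $g=g_0+\tau\phi$ with $\phi$ bounded. By (3.3), $\tau\phi$ has bounded gradient. Hence $g_0\in F_0$, and $g\in V$.

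**Case (II).** By Lemma 3.4(a) and (c), for every $\xi\in F$ there is $\theta\in F_0$ with $y-\theta\ll y-\xi$. Assume $g\ne0$ and write it as in (3.2). There are an integer $N$ and Nash germs $U_j$ such that, as an identity of germs at $0$,
$$\Phi(w+s,a)=\Phi(w,a)+\sum_{j=1}^Ns^j\,\partial_w^j\Phi(w,a)\,U_j(s,w,a).\tag{3.7}$$
This is a device of Denef and van den Dries [4]. By (F1), the ideal generated by all $\partial_w^j\Phi$ with $j\ge1$ is generated by those with $j\le N$. The Taylor remainder of order $N$, divided by $s^{N+1}$, lies in this ideal modulo every power of $s$. By Krull's intersection theorem it lies in the ideal, which gives (3.7).

By Lemma 3.4, choose $\theta_1\in F_0$ such that $y-\theta_1\lesssim y-\xi$ and
$$(y-\theta_1)\nabla e\lesssim e\quad\text{for }e=c,\ w,\ a_i,\ \partial_y^jg\quad(1\le j\le N).$$
Choose $\theta_2\in F_0$ with $y-\theta_2\ll y-\theta_1$, and put $b=|\theta_1-\theta_2|\in F_0$. Then $b\asymp y-\theta_1\ll c$. Since $\partial_yg$ is bounded, so are the elements $g_j=b^{j-1}\partial_y^jg$ for $1\le j\le N$. Thus each $e$ in the list
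$$b/c,\quad w,\quad a_i,\quad g_j$$
is bounded, and $be$ has bounded gradient.

These finitely many bounds, the bound on $\nabla g$, and the identity (3.2) hold on an open semialgebraic set containing $x$, on which all the functions involved are Nash. Its fibre over $\hat x$ contains an interval around $y$ with endpoints in $F\cup\{\pm\infty\}$. Choose $\theta\in F_0$ in this interval with $t=y-\theta\ll b$.

Let a bar denote substitution of $\theta$ for $y$. By the chain rule, $\bar g\in F_0$. Likewise, for each $e$ in the list, $\bar e$ is bounded and $b\bar e\in F_0$. The element $\bar w=w-t/c$ is infinitesimal, so (3.7) gives
$$g=\bar g+b\sum_{j=1}^N\Big(\frac tb\Big)^j\,\bar g_j\,U_j\Big(\frac tb\cdot\frac bc,\ \bar w,\ a\Big).$$
The sum is a Nash function of $t/b$ and the elements $\bar e$. Since $b$, $t$ and all $b\bar e$ belong to $V$, Lemma 3.2(c) shows that $g\in V$. ∎

**Corollary 3.1.** *Let $\zeta\in R^d$ have transcendence degree $k$ over $\mathbb R$. There are an algebraically independent subtuple $x\in R^k$ of $\zeta$, a real matrix $T$, and a semialgebraic Lipschitz map $G:\mathbb R^k\to\mathbb R^d$ such that $\zeta=G(x)$ and $\Delta\zeta-T\Delta x$ is negligible for $\|\Delta x\|^2$.*

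*Proof.* Differentiate $\zeta$ with respect to any transcendence basis, and choose the $k$ coordinates whose Jacobian minor has the largest absolute value. By Cramer's rule, all coordinates of $\zeta$ have bounded gradient with respect to these. Theorem 3.1 gives $T$.

By Lemma 2.2, $(x,\zeta)$ lies on the graph of a semialgebraic Lipschitz map $G^0$ defined on a subset of $\mathbb R^k$. Extend its components by $G_i(v)=\inf_w\{G^0_i(w)+M\|v-w\|\}$. ∎

### 3.4 Two arbitrary points

Write $(z,\tilde z)\to(\zeta,\tilde\zeta)$ if
$$\|z-\zeta\|^2+\|\tilde z'-\tilde\zeta'\|^2\preceq M\|z-\tilde z'\|^2.$$
This implies $\|\zeta-\tilde\zeta'\|^2\preceq M\|z-\tilde z'\|^2$, so the relation is transitive. If in addition $\zeta$ and $\tilde\zeta$ have the same type, we call $(\zeta,\tilde\zeta)$ a *core* of $(z,\tilde z)$. The *dimension* of the core is the transcendence degree of $\zeta$.

**Lemma 3.5.** *Every pair $z,\tilde z\in R^d$ has a core. Its dimension can be taken less than $d$, unless $z$ is algebraically independent and $\tilde z$ has the same type.*

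*Proof.* We use induction on $d$. If the types agree, the pair is its own core. Otherwise, choose a real polynomial $P$ of least degree whose signs, taken in $\{-,0,+\}$, differ at $z$ and $\tilde z$. Choose a coordinate $y$ that maximizes $|\partial_yP(z)|$. Write $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$.

(a) Suppose that $x$ is algebraically independent and $\tilde x$ has the same type. After an automorphism in the second factor, we may assume that $\tilde x=x$.

The polynomials $\partial_yP$ and $\partial_yP\pm\partial_{x_i}P$, and all their derivatives in $y$, have smaller degree than $P$. By (F3), their signs are constant on the segment from $z$ to $\tilde z$. Since $P$ is not constant there, we have $\partial_yP\ne0$ and $|\partial_{x_i}P|\le|\partial_yP|$ on the whole segment.

The segment contains a zero $(x,\theta)$ of $P$. Then $\theta\in\mathbb R\langle x\rangle$ has bounded gradient, so $(\Delta\theta)^2\preceq M\|\Delta x\|^2$ by Theorem 3.1. As $y-\theta$ and $\theta-\tilde y$ do not have opposite signs,
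$$(y-\theta)^2+(\theta'-\tilde y')^2\preceq(y-\tilde y'-\Delta\theta)^2\preceq M\|z-\tilde z'\|^2.$$
Hence two copies of $(x,\theta)$ form a core of dimension $d-1$.

(b) Otherwise, by induction, $(x,\tilde x)$ has a core $(\xi,\tilde\xi)$ of dimension $k\le d-2$. By Corollary 3.1, $\xi=G(v)$ and $\tilde\xi=G(\tilde v)$, where $v,\tilde v$ are corresponding subtuples of length $k$. By induction again, $((v,y),(\tilde v,\tilde y))$ has a core $((v_1,y_1),(\tilde v_1,\tilde y_1))$. Since $G$ is Lipschitz,
$$(z,\tilde z)\to\big((\xi,y),(\tilde\xi,\tilde y)\big)\to\big((G(v_1),y_1),(G(\tilde v_1),\tilde y_1)\big).$$
The last pair is a core of dimension at most $k+1<d$. ∎

We can now prove the factorization theorem.

**Theorem 3.2.** *Let $Z\subset\mathbb R^d$ be semialgebraic. Let $Q$ be a real quadratic form such that, for some real $\kappa>0$,*
$$Q(z-\tilde z)\ge\kappa\|z-\tilde z\|^2\quad\text{for all }z,\tilde z\in Z.\tag{3.8}$$
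*Then $Q(z-\tilde z)$ factors on $Z\times Z$ through a finite product of copies of $\mathcal K^3$.*

*Proof.* It suffices to prove $Q(z-\tilde z')\succeq0$ for all $R$-points $z,\tilde z$ of $Z$. Indeed, the product sets given by Lemma 2.2 then cover all pairs of ultrafilters of semialgebraic subsets of $Z$. The space of such pairs is compact. So finitely many of the product sets cover $Z\times Z$, and their factorizations can be patched.

Fix $z,\tilde z$ and put $E=\|z-\tilde z'\|^2$. From now on, negligible means negligible for $E$. Choose a core of least dimension $k$. After an automorphism in the second factor, it has the form $(\zeta,\zeta)$. Take $x,T,G$ from Corollary 3.1, and put
$$H=\mathbb R\langle x\rangle,\qquad a=z-\zeta,\qquad\tilde a=\tilde z-\zeta,\qquad\alpha=\|a\|,\qquad\beta=\|\tilde a\|.$$
By symmetry we may assume $\beta\le\alpha$. By the definition of a core,
$$\|\Delta x\|^2+\alpha^2+\beta'^{\,2}\preceq ME.\tag{3.9}$$

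*Step 1: $\alpha\ll\rho_P$ for every nonconstant polynomial $P$ in $k$ variables.* Suppose not. Lemma 3.4(c) gives a splitting $x=(\hat x,y)$ and $\theta\in\mathbb R\langle\hat x\rangle$ with bounded gradient such that $t=y-\theta\lesssim\alpha$. By (3.9) and Theorem 3.1, both $t^2$ and $(\Delta t)^2$ are $\preceq ME$. Hence so is $t'^{\,2}$. Since $G$ is Lipschitz, two copies of $G(\hat x,\theta)$ form a core of dimension less than $k$. This is a contradiction.

*Step 2: moving $z$ along the range of $T$.* Suppose $h\ll\rho_P$ for all $P$. By Lemma 3.4(a), $x+h$ has the same type as $x$. Let $\sigma$ be an automorphism with $\sigma x=x+h$. Since $\Delta\zeta-T\Delta x$ is negligible for $\|\Delta x\|^2$, Lemma 2.2 gives
$$\sigma\zeta=\zeta+Th+o(\|h\|).\tag{3.10}$$

Moreover, $\sigma c\sim c$ for every nonzero $c\in H$. To see this, note that $c$ is algebraic over $\mathbb R(x)$, so some positive power of $c$ is $\sim$ to a rational function of $x$. Lemma 3.4(a) applies to that rational function, and $\sigma$ preserves signs.

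If $\alpha>0$, we can also arrange $\sigma\alpha\sim\alpha$. This is automatic when $\alpha\asymp c$ for some $c\in H$. Otherwise $\alpha$ lies on the same side of $c$ as of $\sigma c$, for each $c\in H$. Then $(x,\alpha)$ and $(x+h,\alpha)$ have the same type, and we may choose $\sigma$ with $\sigma\alpha=\alpha$.

Automorphisms preserve standard parts, so $\sigma a=a+o(\alpha)$. By Step 1 we may take $h=\alpha\xi$ with $\xi\in\mathbb R^k$. Thus, if $\alpha>0$,
$$Z\text{ contains a point }z+\alpha T\xi+o(\alpha)\text{ for each }\xi\in\mathbb R^k.\tag{3.11}$$

*Step 3: the principal part.* Put $Q_0=Q-\kappa\|\cdot\|^2$. We find vectors of differences $w,\nu$ with
$$z-\tilde z'=w+\nu,\qquad Q_0(w)\succeq0,\qquad\nu\text{ negligible}.\tag{3.12}$$
Note that $z-\tilde z'=\Delta\zeta+a-\tilde a'$, and that (3.8) also holds for $R$-points. There are three cases.

(a) Suppose $\alpha=0$. Take $h=\lambda\xi$ in (3.10), where $\xi\in\mathbb R^k$ and $\lambda>0$ lies below all positive elements of $H$. Apply (3.8) to $\sigma\zeta$ and $\zeta$, divide by $\lambda^2$, and take standard parts. This gives $Q_0(T\xi)\ge0$. So $w=T\Delta x$ satisfies (3.12).

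(b) Suppose $\alpha>0$ and $\beta\lesssim c\lesssim\alpha$ for some $c\in H$. By Step 1 and Lemma 3.4(b), $\nabla c$ is infinitesimal. Hence $\Delta c$ is negligible by Theorem 3.1. Together with (3.9), this gives $c^2+c'^{\,2}\preceq ME$. Since $\tilde a=cv+o(c)$ for a real vector $v$, it follows that $\Delta\tilde a$ is negligible.

Put $e=\operatorname{st}((a-\tilde a)/\alpha)$ and $w=T\Delta x+\alpha e$. Then $z-\tilde z'-w$ is negligible. Applying (3.8) to $\tilde z$ and the point in (3.11) gives $Q_0(T\xi+e)\ge0$ for all real $\xi$. By homogeneity and continuity, $Q_0(T\xi+\lambda e)$ is positive semidefinite in $(\xi,\lambda)$. So $Q_0(w)\succeq0$.

(c) Suppose $\alpha>0$ and there is no such $c$. Then $\beta>0$. Put
$$e=\operatorname{st}(a/\alpha),\qquad\tilde e=\operatorname{st}(\tilde a/\beta),\qquad w=T\Delta x+\alpha e-\beta'\tilde e.$$
By (3.9), $z-\tilde z'-w$ is negligible.

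For real $\mu>0$, no element of $H$ lies in the closed interval between $\beta$ and $\mu\alpha$. So some automorphism fixes $x$ and sends $\beta$ to $\mu\alpha$. It sends $\tilde z$ to a point $\zeta+\mu\alpha\tilde e+o(\alpha)$ of $Z$. With (3.8) and (3.11), this gives $Q_0(T\xi+e-\mu\tilde e)\ge0$.

Hence the real form $Q_0(T\xi+\lambda e-\mu\tilde e)$ is nonnegative whenever $\lambda\mu\ge0$. By the S-lemma [17], it is a positive semidefinite form plus a nonnegative multiple of $\lambda\mu$. Since $\alpha\beta'\succeq0$, we obtain $Q_0(w)\succeq0$.

*Step 4: absorbing the remainder.* For large $M$, the real quadratic form
$$Q(w+\nu)-Q_0(w)-\tfrac\kappa2\|w+\nu\|^2+M\|\nu\|^2$$
in $(w,\nu)$ is positive semidefinite, because it equals $\frac\kappa2\|w\|^2$ when $\nu=0$. By (3.12),
$$Q(z-\tilde z')\succeq\tfrac\kappa2E-M\|\nu\|^2\succeq0.\qquad∎$$

## 4 The equivalent reformulation and the realization theorem

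We return to real vectors and to the system (1.2). The following reformulation does not require $f$ to be semialgebraic.

**Theorem 4.1.** *Let $f:X\to\mathbb R^m$ and $\Lambda>0$, and put*
$$S(u,\tilde u)=\Lambda^2\|u-\tilde u\|^2-\|f(u)-f(\tilde u)\|^2.$$
*If $S$ factors through $\mathcal K$, then $f$ has a $\Lambda$-realization over $\mathcal K$. Conversely, if $f$ has a $\Lambda$-realization, then $S$ factors through some finite product of SOCs.*

*Proof.* Let $x=s-t$ and $\tilde x=\tilde s-\tilde t$, where $(s,t)$ and $(\tilde s,\tilde t)$ are complementary pairs in $\mathcal K$. By Lemma 2.1,
$$\|x-\tilde x\|^2-\big\||x|-|\tilde x|\big\|^2=4\langle s,\tilde t\rangle+4\langle\tilde s,t\rangle.\tag{4.1}$$

Suppose that $S$ factors. After scaling, $S(u,\tilde u)=8\langle s(u),t(\tilde u)\rangle$. Since $S(u,u)=0$, the pair $s(u),t(u)$ is complementary. Put $x(u)=s(u)-t(u)$. By (4.1) and the symmetry of $S$, the correspondence
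$$(|x(u)|,\Lambda u)\mapsto(x(u),f(u))$$
preserves distances. Extend it to an isometry on the affine hull of its domain, and compose with the orthogonal projection onto that hull. We obtain a nonexpansive affine map $(w,\Lambda u)\mapsto(x,y)$. Its linear part satisfies
$$\|x\|^2+\|y\|^2\le\|w\|^2+\Lambda^2\|u\|^2.\tag{4.2}$$

Let $U=\partial x/\partial w$, and choose $a\in(-1,1)$ such that $U+aI$ is nonsingular. Put
$$\hat x=\frac{x+aw}{\sqrt{1-a^2}},\qquad\hat w=\frac{w+ax}{\sqrt{1-a^2}}.$$
Then $(w,u)\mapsto(\hat x,u)$ is an affine bijection, so we can write
$$\hat w=A\hat x-Bu-b,\qquad y=C\hat x+Du+c.$$
Since $\|\hat w\|^2-\|\hat x\|^2=\|w\|^2-\|x\|^2$, inequality (4.2) becomes (1.3). For $u\in X$ and $w=|x(u)|$, the vectors $\hat x$ and $\hat w$ are the difference and the sum of
$$\frac{(1+a)s(u)}{\sqrt{1-a^2}}\quad\text{and}\quad\frac{(1-a)t(u)}{\sqrt{1-a^2}}.$$
Lemma 2.1 gives $\hat w=|\hat x|$. Hence $\hat x$ solves (1.2) with output $f(u)$.

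Conversely, take a realization and choose a solution $x(u)$ for each $u\in X$. The right side of (1.3) minus the left side equals $\|W(x,u)\|^2$ for some linear map $W$. With $h(u)=W(x(u),u)$,
$$S(u,\tilde u)=\|h(u)-h(\tilde u)\|^2+\|x(u)-x(\tilde u)\|^2-\big\||x(u)|-|x(\tilde u)|\big\|^2.$$
This factors by (2.1) and by (4.1) with $s,t=(|x|\pm x)/2$. ∎

**Remark 4.1.** Theorem 4.1 is an analogue of the correspondence between lifts of convex sets and factorizations of their slack operators [9]. The extension step is the "lurking isometry" argument of interpolation theory [1].

Our main result follows.

**Theorem 4.2.** *Let $X\subset\mathbb R^p$ be a nonempty semialgebraic set, and let $f:X\to\mathbb R^m$.*

*(a) If $f$ is semialgebraic and Lipschitz, then for every $\Lambda>\operatorname{Lip}(f)$ it has a $\Lambda$-realization over a finite product of copies of $\mathcal K^3$.*

*(b) If $f$ has a $\Lambda$-realization, then it is semialgebraic and $\operatorname{Lip}(f)\le\Lambda$.*

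*Thus the maps on $X$ that have a realization are exactly the semialgebraic Lipschitz maps, and the infimum of the possible $\Lambda$ is $\operatorname{Lip}(f)$.*

*Proof.* (a) Put $L=\operatorname{Lip}(f)$. The graph of $f$ and the form $Q(u,y)=\Lambda^2\|u\|^2-\|y\|^2$ satisfy (3.8) with $\kappa=(\Lambda^2-L^2)/(1+L^2)$. Apply Theorems 3.2 and 4.1.

(b) The Lipschitz bound and the uniqueness of the output were shown after Definition 1.1. The graph of $f$ is therefore a projection of the semialgebraic set of solutions of (1.2) with $u\in X$. ∎

The dynamical system of [3], applied to (1.2), reads
$$\frac{dx}{dt}=\gamma A^\top\big(Bu+b+|x|-Ax\big),\qquad\gamma>0.\tag{4.3}$$

**Corollary 4.1.** *Let $f:X\to\mathbb R^m$ be semialgebraic and Lipschitz, and fix a realization from Theorem 4.2. The following hold for every $u\in X$.*

*(a) Every trajectory of (4.3) converges, and $Cx(t)+Du+c\to f(u)$.*

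*(b) The second-order cone program*
$$\min_{x,\omega}\ \omega-2\langle Bu+b,Ax\rangle\quad\text{s.t.}\quad x^\top(A^\top A-I)x\le\omega,\quad Ax\pm x-Bu-b\in\mathcal K\tag{4.4}$$
*has an optimal solution, and every optimal solution satisfies $Cx+Du+c=f(u)$. The parameter $u$ enters only the objective vector and the right-hand side, and it does so affinely.*

*Proof.* (a) The vector field is globally Lipschitz, so trajectories exist for all $t\ge0$. Let $r(x)=Ax-|x|-Bu-b$, and let $x^*$ be any solution. Then
$$\|A(x-x^*)-r(x)\|=\big\||x|-|x^*|\big\|\le\|A(x-x^*)\|.$$
Squaring gives $2\langle A(x-x^*),r(x)\rangle\ge\|r(x)\|^2$, which is [3, Theorem 3.4]. Hence
$$\frac d{dt}\|x-x^*\|^2\le-\gamma\|r(x)\|^2.$$
The trajectory is bounded and $\|r(x(t))\|^2$ is integrable, so some cluster point is a solution. The distance to that solution is nonincreasing, so the trajectory converges to it. Its output is $f(u)$.

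(b) Since $A^\top A-I$ is positive semidefinite, the first constraint is an SOC constraint. After minimizing over $\omega$ and adding $\|Bu+b\|^2$, the objective becomes
$$\langle Ax+x-Bu-b,\ Ax-x-Bu-b\rangle.$$
This is nonnegative on the feasible set. By Lemma 2.1, the feasible points where it vanishes are exactly the solutions of (1.2). ∎

## 5 Examples

The first example shows the scope of Theorem 4.2. The other two show that it cannot be strengthened in two natural ways.

**Example 5.1.** Let $\Omega\subset\mathbb R^p$ be nonempty, closed, convex and semialgebraic. The projection $P_\Omega$ is semialgebraic and nonexpansive. It therefore has a $\Lambda$-realization for every $\Lambda>1$, and it is computed by (4.3) and by (4.4). This applies to positive semidefinite cones of every order, and to the cones of nonnegative polynomials that have no semidefinite representation [19].

The ordered eigenvalues of a symmetric matrix also form a semialgebraic Lipschitz map. So does the solution of a strongly monotone affine variational inequality over $\Omega$, as a function of the constant term. Corollary 4.1 applies to both.

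**Example 5.2** (the value $\Lambda=\operatorname{Lip}(f)$ may be impossible). On the symmetric $3\times3$ matrices with the Frobenius norm, let $f(U)=(U^2)^{1/2}$. This map is semialgebraic, and $\operatorname{Lip}(f)=1$. For $\Lambda=1$ and $U,V$ in the positive semidefinite cone $\mathbb S^3_+$,
$$S(U,-V)=\|U+V\|^2-\|U-V\|^2=4\operatorname{tr}(UV).$$
If $f$ had a $1$-realization, Theorem 4.1 would give $\operatorname{tr}(UV)=\langle s(U),t(V)\rangle$, with $s,t$ taking values in a product $\mathcal K$ of SOCs. Then
$$\mathbb S^3_+=\{U:\text{ there is }s\in\mathcal K\text{ with }\operatorname{tr}(UV)=\langle s,t(V)\rangle\text{ for all }V\in\mathbb S^3_+\}.$$
This would make $\mathbb S^3_+$ a linear image of a linear section of $\mathcal K$, which Fawzi [6] proved impossible. So $f$ has a $\Lambda$-realization if and only if $\Lambda>1$.

**Example 5.3** (the boundary case $\|A^{-1}\|=1$ is needed). Let $f(u)=u^{3/2}$ on $[0,1]$, and take $\Lambda=3/2$. With $u=a^2$ and $\tilde u=e^2$ for $a,e\in[0,1]$, we have $S=(a-e)^2S_+S_-$, where
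$$S_\pm=\tfrac32(a+e)\pm(a^2+ae+e^2).$$Both factors are sums of products of nonnegative functions of $a$ and of $e$, since
$$S_-=a(1-a)+e(1-e)+\tfrac12a(1-e)+\tfrac12e(1-a).$$
So (2.1) gives an explicit factorization, and Theorem 4.1 gives a realization.

However, no system (1.2) with $\|A^{-1}\|<1$ has output $f$, even if (1.3) is dropped. Suppose one did. The map $x\mapsto Ax-|x|$ would be bi-Lipschitz. So the solution $x(u)$ would be unique, semialgebraic and Lipschitz, and would have a Puiseux expansion at $0^+$. Since the output is $u^{3/2}$, this expansion has a least noninteger exponent $r$. Let $x^0(u)$ be the polynomial formed by the terms of lower order. Then
$$\big\|Ax^0(u)-|x^0(u)|-Bu-b\big\|$$
has exact order $u^r$.

On the other hand, for small $u>0$ each block $(x_1,x_2)$ of $x^0(u)$ has absolute value either $\pm(x_1,x_2)$ or $(\|x_2\|,x_1x_2/\|x_2\|)$. In the latter case, $x_2$ is an integer power of $u$ times a polynomial vector that does not vanish at $0$. So $|x^0(u)|$ is a convergent power series in $u$. The residual therefore has integer order or vanishes identically, a contradiction.

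## 6 Brief conclusion

SOCAVEs with $\|A^{-1}\|\le1$, over finite products of cones and with the certificate (1.3), represent exactly the semialgebraic Lipschitz maps. Each such map can be realized with any bound larger than its Lipschitz constant. It is then computed by the inverse-free dynamical system of [3] and by a parametric second-order cone program. The boundary case $\|A^{-1}\|=1$ is essential for this result.

The construction relies on compactness. It gives neither a bound on the number of cones nor a convergence rate, so it makes no claim about efficiency. Estimating the least number of cones for a specific map, such as the projection onto the positive semidefinite cone, remains open.
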